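# A short proof of the sharpened Karush-John conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a local minimizer of a continuously differentiable program in $\mathbb{R}^n$ with finitely many constraints $F(x)=0$ and $C(x)\ge 0$, where $C$ is convex. Neumaier and Schichl showed that Karush-John multipliers can be chosen such that those of the objective and of $F$ do not all vanish. We give a short, self-contained proof in which the multipliers are the limiting direction of a residual vector. It uses no inverse function theorem, theorem of the alternative or variational principle, and a single inequality replaces the convergence analysis of the usual penalty proof.

**Keywords:** optimality conditions, Karush-John conditions, concave constraints, elementary proof

**2020 MSC Classification:** 90C30, 90C46

## 1 Introduction

The Karush-John (or Fritz John) conditions hold at every local minimizer of a smooth nonlinear program, but they may say nothing about it. For example, if two linear inequalities together express an equation, their gradients cancel, and every feasible point satisfies the conditions. Neumaier & Schichl [13, Theorem 3.1] proved that, for continuously differentiable programs in finite dimensions, there is always a multiplier vector with a nonzero entry outside the linear and concave constraints. A version covering several objectives is given in [14].

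The proof in [13] linearizes the concave constraints, constructs feasible arcs by the inverse function theorem, and applies a transposition theorem. This may still produce multipliers of the unwanted kind. The equations implicit in the linear inequalities are therefore extracted, and the argument is repeated for a reformulated problem. The simplest earlier route known to us is instead the penalty argument of Bertsekas & Ozdaglar [1], recalled in Section 2.

In this note we prove the full theorem more directly. We ask for a feasible point whose objective value is slightly better than optimal. This system has no solution near the minimizer, so its residual is nonzero there and has a differentiable Euclidean norm. We minimize this norm plus the squared distance from the minimizer. Setting the gradient to zero gives the multiplier equation up to a small error, and one passage to the limit finishes the construction. The devices involved are known individually and are credited in Section 2. The contribution is to combine them so that neither an auxiliary theorem nor a convergence analysis is needed.

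## 2 Known results

We consider the nonlinear program

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & C(x)\ge 0\\ & F(x)=0,\end{array}\tag{1}$$

where $f:U\to\mathbb{R}$, $C:U\to\mathbb{R}^m$ and $F:U\to\mathbb{R}^r$ are continuously differentiable on a neighborhood $U$ of a local minimizer $\widehat x\in\mathbb{R}^n$. The cases $m=0$ and $r=0$ are allowed. The constraint $C_i(x)\ge0$ is called **concave** if $C_i$ is convex. Requiring all inequalities to be concave loses no generality, since any other inequality $G(x)\ge0$ can be written as $G(x)-s=0$, $s\ge0$.

We write $g=\nabla f$, and $\|\cdot\|$ denotes the Euclidean norm. Inequalities, $\inf(u,v)$ and $u_+=\sup(u,0)$ are understood componentwise.

The following refinement of the classical conditions of Mangasarian & Fromovitz [11] goes back to Hestenes [7], and a stronger form is in [1]. It is quoted for comparison only and is not used in our proofs.

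**2.1 Theorem. (Karush-John conditions with a sign property)**
*In the above setting there are $\kappa\ge0$, $\widehat y\ge0$ and $\widehat z$, not all zero, such that $\kappa g(\widehat x)=C'(\widehat x)^T\widehat y+F'(\widehat x)^T\widehat z$ and every neighborhood of $\widehat x$ contains a point $x$ with $C_i(x)<0$ whenever $\widehat y_i>0$.*

The proof in [1] follows McShane [12]. One takes minimizers $x_k$ of

$$f(x)+\tfrac k2\|(-C(x))_+\|^2+\tfrac k2\|F(x)\|^2+\tfrac12\|x-\widehat x\|^2,\qquad k=1,2,\dots,$$

on a small closed ball around $\widehat x$, and proceeds in four steps.

(a) A bound on the penalty terms shows that all accumulation points of the $x_k$ are feasible.

(b) A limit argument using optimality shows that each accumulation point equals $\widehat x$. By compactness, the $x_k$ converge to $\widehat x$ and are eventually interior to the ball.

(c) Stationarity at $x_k$ gives multiplier estimates, which may be unbounded and are rescaled.

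(d) A convergent subsequence of the rescaled estimates is extracted.

The sign property then excludes degenerate multipliers for concave constraints. This is how [1] shows that such constraints are pseudonormal, and the last paragraph of our proof is that argument. Haeser & dos Santos [6] give a recent account of the penalty approach. Other elementary proofs, of the unsharpened rules, are due to Birbil et al. [2], who use a generalized Farkas lemma, and to Brinkhuis & Protassov [3], who treat equality constraints.

A second approach, due to Clarke [4], shifts the optimal value and applies the variational principle of Ekeland [5] to a measure of violation of the resulting inconsistent system. Measuring the violation by a Euclidean norm is standard in optimal control; see Li & Yong [9]. Liu et al. [10] extend conditions like those of Theorem 2.1 to complete metric spaces. One can also deduce the theorem of [13] from Clarke's multiplier rule with a set constraint. This requires, besides the proof of that rule, linearizing $C$ and computing the normal cone of a polyhedron by the Farkas lemma.

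We borrow the shifted residual from this second approach and the quadratic localizing term from McShane. The idea that, in finite dimensions, minimizing a perturbed function can do the work of Ekeland's principle is also known; cf. Hiriart-Urruty [8].

## 3 A direct proof of the sharpened conditions

Besides the chain rule and compactness, we need two facts from calculus. The gradient vanishes at an interior minimizer, and a differentiable convex function lies above its tangent planes.

**3.1 Theorem. (Sharpened Karush-John conditions; Neumaier & Schichl [13])**
*Suppose that $\widehat x$ is a local minimizer of (1), that $f$, $C$ and $F$ are continuously differentiable on a neighborhood $U$ of $\widehat x$, and that each component of $C$ is convex on $U$. Then some $\kappa\ge0$, $\widehat y\in\mathbb{R}^m$ and $\widehat z\in\mathbb{R}^r$ satisfy*

$$\kappa g(\widehat x)=C'(\widehat x)^T\widehat y+F'(\widehat x)^T\widehat z,\tag{2}$$

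$$\inf(\widehat y,C(\widehat x))=0,\qquad F(\widehat x)=0,\tag{3}$$

$$(\kappa,\widehat z)\ne0.\tag{4}$$

*Proof.* We may assume that $\widehat x=0$ and $f(0)=0$. Choose $\delta>0$ such that the ball $B=\{x\mid\|x\|\le\delta\}$ lies in $U$ and contains no feasible point with $f(x)<0$. For $0<t<\delta$, the residual

$$R_t(x):=\big((f(x)+t^2)_+,\ (-C(x))_+,\ -F(x)\big)\in\mathbb{R}^{1+m+r}$$

has no zero in $B$, since a zero would be a feasible point with $f(x)\le-t^2$. Let $x_t$ minimize the continuous function

$$\varphi_t(x):=\|R_t(x)\|+\|x\|^2$$

over $B$. Since $R_t(0)=(t^2,0,0)$,

$$\|x_t\|^2\le\varphi_t(x_t)\le\varphi_t(0)=t^2,\tag{5}$$

so $x_t$ is interior to $B$.

The function $s\mapsto(s_+)^2$ has derivative $2s_+$. Hence $\|R_t\|^2$ is differentiable at $x_t$, and since it is positive there, so is its square root. In terms of the unit vector $(\kappa_t,y_t,z_t):=R_t(x_t)/\|R_t(x_t)\|$, the equation $\nabla\varphi_t(x_t)=0$ reads

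$$\kappa_tg(x_t)-C'(x_t)^Ty_t-F'(x_t)^Tz_t+2x_t=0.\tag{6}$$

Along some sequence $t\to0$, these unit vectors converge to a unit vector $(\kappa,\widehat y,\widehat z)$, with $\kappa\ge0$ and $\widehat y\ge0$. By (5), $x_t\to0$, so (6) gives (2).

For all sufficiently small $t$ in this sequence, each of the finitely many indices $i$ with $\widehat y_i>0$ has $(y_t)_i>0$, which means $C_i(x_t)<0$. By convexity,

$$C_i(0)+C_i'(0)x_t\le C_i(x_t)<0\qquad\text{if }\widehat y_i>0.\tag{7}$$

Since $C_i(0)\ge0$, these indices satisfy $C_i'(0)x_t<0$ and, on letting $t\to0$, also $C_i(0)=0$. The latter, together with feasibility, gives (3). If (4) failed, then $\widehat y$ would be a unit vector, and the former would give $\widehat y^TC'(0)x_t<0$. But (2) would give $\widehat y^TC'(0)=0$, a contradiction. $\square$

In comparison with the penalty proof, steps (a) and (b) have disappeared. The explicit bound (5) gives both convergence and interiority, so no accumulation point in $x$ has to be extracted, shown to be feasible, or identified. Optimality of $\widehat x$ is used only to see that $R_t\ne0$. The rescaling in (c) is not needed either, because differentiating the norm already produces a unit vector. Only the subsequence in (d) and the sign argument remain.

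In comparison with [13], there is no case distinction on the rank of $F'(\widehat x)$, and implicit equations need no separate treatment. To see why, consider minimizing $x\in\mathbb{R}$ subject to $x\ge0$ and $-x\ge0$. The classical conditions admit the useless choice $(\kappa,\widehat y_1,\widehat y_2)=(0,1,1)$. No point violates both constraints, so our construction cannot make both $\widehat y_1$ and $\widehat y_2$ positive. It yields $(1,1,0)/\sqrt2$.

The Kuhn-Tucker conditions follow as in [13, Corollary 3.2].

**3.2 Corollary.** *In the situation of Theorem 3.1, let $J=\{i\mid C_i(\widehat x)=0\}$, let $C'(\widehat x)_{J:}$ consist of the corresponding rows of $C'(\widehat x)$, and suppose that*

$$C'(\widehat x)_{J:}^Ty_J+F'(\widehat x)^Tz=0,\quad y_J\ge0\quad\Longrightarrow\quad z=0.\tag{8}$$

*Then (2) and (3) can be satisfied with $\kappa=1$. In particular, this is so if $r=0$.*

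*Proof.* If $\kappa=0$, then (2), (3) and (8) give $\widehat z=0$, contrary to (4). Hence we may divide all multipliers by $\kappa$. $\square$

Since no theorem of the alternative has been used, Motzkin's transposition theorem, on which the original proof rests [13, Theorem 2.3], can now be obtained as a consequence.

**3.3 Corollary. (Transposition theorem)**
*For a real matrix $A$ whose row indices are partitioned into sets $I$, $J$, $K$, precisely one of the following systems is solvable:*

$$(Ap)_I=0,\quad(Ap)_J\ge0,\quad(Ap)_K>0;\tag{9}$$

$$A^Tq=0,\quad q_{J\cup K}\ge0,\quad q_K\ne0.\tag{10}$$

*Proof.* Solutions of both systems would give $0=q^TAp>0$. If (9) is unsolvable, then $(p,s)=(0,0)$ minimizes $-s$ subject to

$$(Ap)_I\ge0,\quad-(Ap)_I\ge0,\quad(Ap)_J\ge0,\quad(Ap)_K-se\ge0,$$

where $e$ is the all-one vector. Corollary 3.2 with $r=0$ provides nonnegative multipliers $u$, $v$, $q_J$, $q_K$ for these four groups of constraints, with $\kappa=1$. Put $q_I=u-v$. The $p$-components of (2) give $A^Tq=0$, and the $s$-component gives $e^Tq_K=1$. Thus $q$ solves (10). $\square$

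Finally, the proof of Theorem 3.1 needs less than convexity. The conclusion $C_i(0)=0$ drawn from (7) already follows from $C_i(x_t)<0$ by continuity and feasibility. With the other hypotheses unchanged, it therefore suffices that each active constraint satisfies

$$C_i(x)<0\quad\Longrightarrow\quad C_i'(\widehat x)(x-\widehat x)<0$$

for $x$ near $\widehat x$, that is, that each active $C_i$ is locally pseudoconvex at $\widehat x$.
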